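# Variables in Chain Causal Graphs Can Be Split into Variables with Domains of Size Linear in the Interface

Claude

*Autonomous unpublished manuscript*

## Abstract

Hardness proofs for planning over chain causal graphs reduce domain sizes by splitting one state variable into several, and each split comes with its own correctness argument. We ask whether variables can always be split, independently of the surrounding problem. Suppose that a variable distinguishes $s$ classes of values of its predecessor, and that its successor distinguishes $s$ classes of its own values. We prove that, however large its domain, it can be replaced by a chain of variables with at most $6s+14$ values each. The replacement preserves solvability in every chain with this interface. For fixed $s$ it is computable in polynomial time, although plans may become exponentially longer. The bound is optimal up to a constant factor, since for every $s\ge3$ some variable requires $2s$ values. We also show that it is undecidable whether a proposed split is correct, even for one fixed variable with seven input classes and two output classes.

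## 1. Introduction

Domain size is one of the main parameters in the study of planning with simple causal graphs. When the causal graph is a chain, that is, a directed path, planning with binary variables is tractable (Brafman & Domshlak, 2003), while five values suffice for NP-hardness (Giménez & Jonsson, 2009). Giménez and Jonsson first give a reduction whose variables have 11 values. They then replace each such variable by three variables with 7 values, and finally by two variables with at most 5 values.

These replacements are designed by hand, and their correctness depends on the rest of the chain. A variable may always ignore a value change of its predecessor, so messages sent along a chain can lose symbols. The reductions exclude losses by placing counters at both ends, which fix the number of symbols sent and received.

This raises a question about the variables themselves. *Can every variable be replaced by a chain of small variables that behaves identically in every context?* Such a replacement has no counters to rely on. It must handle messages of every length, and it must remain correct when the planner deletes symbols anywhere inside it.

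We show that the answer is yes, and that the required domain size is governed by the *interface* of the variable. The interface consists of the set $\Sigma$ of classes of predecessor values that the variable distinguishes, and the set $\Gamma$ of classes of its own values that its successor distinguishes. The size of the original domain affects only the length of the new chain, which is polynomial when $|\Sigma|$ is fixed. Throughout, replacements are required to preserve plan existence, not plan length.

| Interface | Domain size that always suffices | Domain size that some variable requires |
|---|---|---|
| any $\Sigma,\Gamma$ | $5\lvert\Sigma\rvert+\lvert\Gamma\rvert+14$ | |
| $\lvert\Sigma\rvert=\lvert\Gamma\rvert=s\ge3$ | $6s+14$ | $2s$ |
| $\lvert\Sigma\rvert=\lvert\Gamma\rvert=3$ | $32$ | $6$ |

Table 1: Bounds for splitting a variable independently of its context.

Table 1 lists our bounds. The last row corresponds to the three symbols $0,1,x$ in which Giménez and Jonsson write their messages. With this interface, 32 values can simulate every variable. Five values cannot, although they suffice for NP-hardness.

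Section 2 reviews earlier work and Section 3 defines equivalence of chain segments. Section 4 proves the upper bound, which is our main result, and Section 5 proves the lower bound. Section 6 shows that the correctness of a given split is undecidable. Section 7 lists the questions that remain.

## 2. Related Work

Domshlak and Dinitz (2001) introduced planning over multi-valued chains and showed that plans can be exponentially long. Giménez and Jonsson (2008, 2009) proved NP-hardness, first for unbounded and then for bounded domains. Bäckström and Jonsson (2013) studied hardness for broader classes of causal graphs. These results concern whole planning problems and do not provide context-independent replacements with bounded domains. We borrow from Giménez and Jonsson (2009) the use of a separator value between message symbols. The description of planning components by automata is familiar from factored planning (Fabre, Jezequel, Haslum, & Thiébaux, 2010), and context-independent simulation has been studied for motion planning gadgets (Hendrickson, 2021).

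For deterministic synchronous cascades, the analogue of our question has a negative answer. By the prime decomposition theorem of Krohn and Rhodes (1965), counting modulo a prime $p$ requires a component with at least $p$ states. Nondeterministic transducers can be decomposed into end markings, morphisms and inverse morphisms (see Harju, Kleijn, & Latteux, 1992). There, however, the factors grow with the transducer and nothing is lost between them. We know of no earlier decomposition into bounded components that communicate with losses.

Several of our tools have antecedents. Computation under message loss is the subject of lossy channel systems (Abdulla & Jonsson, 1996; Chambart & Schnoebelen, 2008). Words oscillating at widely separated frequencies are used in deletion codes (Bukh, Guruswami, & Håstad, 2017). Cutting a word into factors that contain every letter is the arch factorization of Hébrard (1991). Finally, comparing tropical weighted automata is undecidable (Krob, 1994). Section 6 adapts the counter machine approach of Almagor, Boker, and Kupferman (2011) to that problem so that it tolerates losses.

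## 3. Notation

For words $x$ and $y$, we write $x\le y$, and say that $y$ *contains* $x$, if $x$ is obtained from $y$ by deleting letters. We then call $x$ a *subword* of $y$. A *factor* is a contiguous subword. We write $x\sqsubseteq y$ if $x$ is obtained from $y$ by deleting letters and repeating letters in place. Both relations are transitive. A word is *reduced* if no two adjacent letters are equal. For reduced $x$, the conditions $x\sqsubseteq y$ and $x\le y$ coincide.

A variable $v$ has a finite domain $D(v)$, an initial value, possibly a goal value, and a domain transition graph (DTG) on $D(v)$. An edge from $p$ to $q$ with label $a$ is an operator that changes $v$ from $p$ to $q$ while the predecessor of $v$ shows $a$. An unlabelled edge abbreviates one edge for each label.

**Definition 3.1.** A *segment* with input alphabet $\Sigma$ and output alphabet $\Gamma$ consists of variables $v_1,\dots,v_m$ and a map $\mathrm{out}:D(v_m)\to\Gamma$. The edges of $v_1$ have labels in $\Sigma$, and those of $v_i$, $i>1$, have labels in $D(v_{i-1})$. The *width* of the segment is $\max_i|D(v_i)|$.

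Alphabets are finite and nonempty, and a single variable is a segment with $m=1$. Two segments with matching alphabets are joined by replacing each edge with label $g$ in the first variable of the second segment by one edge for each value in $\mathrm{out}^{-1}(g)$. A segment with a one-letter input alphabet is an ordinary planning problem with a chain causal graph. (A missing causal edge can be restored by an operator that changes no value.)

**Definition 3.2.** Segments $S$ and $S'$ with the same alphabets are *equivalent* if, for all segments $U,W$ such that $USW$ is a planning problem, $USW$ is solvable exactly when $US'W$ is.

A *state* of a segment assigns a value to each variable. A *move* follows one edge of one variable $v_i$. For $i>1$, its label must be the current value of $v_{i-1}$. A *computation* is a sequence of moves, and it is *successful* if it goes from the initial state to a state satisfying all goals. Its *input* is the word of labels of the moves of $v_1$. Its *output* is the word obtained by applying $\mathrm{out}$ to the successive values of $v_m$, including the first. The *behaviour* of $S$ is
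$$\mathrm{Beh}(S)=\{(u,y)\in\Sigma^+\times\Gamma^+:\text{ some successful computation has input}\sqsubseteq u\text{ and }y\sqsubseteq\text{output}\}.$$

A computation projects to one path in each DTG. The label of the path of $v_i$ is $\sqsubseteq$ the sequence of values on the path of $v_{i-1}$. Conversely, any paths with this property can be interleaved into a computation: for $i=2,\dots,m$, insert each move of $v_i$ at a moment when $v_{i-1}$ has the matching value. We can therefore analyse a segment one variable at a time.

**Lemma 3.3.** *Two segments with the same alphabets are equivalent if and only if they have the same behaviour.*

*Proof.* By the preceding paragraph, $USW$ is solvable if and only if there is $(u,y)\in\mathrm{Beh}(S)$ such that $U$ has a successful computation with output $u$ and $W$ has one with input $\sqsubseteq y$. So equal behaviours imply equivalence.

Conversely, given $(u,y)$, let $U$ and $W$ be single variables whose DTGs are paths from the initial value to the goal value. Let the outputs of $U$ spell $u$, and let the labels of $W$ spell $y$. Then $USW$ is solvable if and only if $(u,y)\in\mathrm{Beh}(S)$. ∎

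## 4. Every Variable Can Be Split

Fix a variable $v$ with alphabets $\Sigma$ and $\Gamma$, which we take to be disjoint, and put $s=|\Sigma|$. We construct an equivalent segment of width at most $5s+|\Gamma|+14$.

Let $\iota$ be the initial value of $v$. Form a graph $G$ from the DTG of $v$ by adding a vertex $f$, with an unlabelled edge to $f$ from every value that satisfies the goal. Number the vertices of $G$ as $1,\dots,n$. For a path $\pi$, let $\mathrm{out}(\pi)$ be the word of outputs of its vertices, where $\mathrm{out}(f)$ is the empty word. An edge into $f$ can always reuse the last letter of $u$, so
$$(u,y)\in\mathrm{Beh}(v)\iff\text{some path $\pi$ from $\iota$ to $f$ has label}\sqsubseteq u\text{ and }y\sqsubseteq\mathrm{out}(\pi).\tag{1}$$

A word $x$ *leads from $p$ to $q$* if some subword of $x$ labels a possibly empty path from $p$ to $q$. For a nonempty set $B=\{b_1,\dots,b_j\}\subseteq\Sigma$, let $w_B=(b_1\cdots b_j)^n$. Let $C(B,r)$ be the strongly connected component of $r$ when only edges with labels in $B$ are kept. Simple paths have fewer than $n$ edges, so
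$$w_B\text{ leads from $p$ to $q$ for all }p,q\in C(B,r).\tag{2}$$

### 4.1 Intuition

Each new variable makes one pass over a word and hands the result to its successor. The word starts as the input of $v$. The passes gradually insert names of vertices of $G$ between its letters, until a whole path has been written down. Each name is eventually replaced by the output of its vertex.

We maintain the invariant that *the names present at any time lie, in order, on a path from $\iota$ to $f$*. Deleting a name cannot violate it. A new name $t$ is inserted between names $p$ and $q$ only after checking that the input leads from $p$ to $t$ and from $t$ to $q$.

There are two difficulties. First, a name must be spelled with many letters, and deletions can splice fragments of several names into a false one. Second, the number of passes is fixed in advance, whereas the input is arbitrarily long.

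Property (2) resolves both. Along a closed path with labels in $B$, we can insert any number of names at once, provided that a copy of $w_B$ lies between consecutive names. We then choose a code in which forging a name consumes a very large number of other names. A forgery thus erases all names from a long stretch of input, and by (2) the path can be rerouted through the forged vertex within that stretch. In other words, a forged name is still a correct name.

What remains are stretches that use a proper subset of $B$, and these are treated recursively. The recursion has depth at most $s$, and each level needs only two new letters.

### 4.2 Formal Proof

We first define the construction and bound its size (4.1–4.5). We then show that it produces no incorrect output (4.6–4.11) and that it produces every correct output (4.12–4.13). Theorem 4.14 combines these facts.

**Definition 4.1.** A *stage* over an alphabet $A$ is a finite nondeterministic automaton with one initial and one final state. Each transition reads at most one letter and writes at most one letter. The stage *can turn $z$ into $z'$* if some accepting path reads a subword of $z$ and writes a word containing $z'$. A *program* is a sequence of stages, applied in order.

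Let $\bot$ be a new separator. For $z=z_1\cdots z_h$, put $\hat z=\bot z_1\bot\cdots z_h\bot$.

**Lemma 4.2.** *For every stage with $a$ states and $b$ transitions there is a variable with $a+b$ values whose successful computations follow the accepting paths of the stage. A path reading $x_1\cdots x_h$ can be followed with input $\sqsubseteq u$, where $u$ is nonempty, if and only if $x_1\bot\cdots x_h\bot\sqsubseteq u$. If the path writes $z$, the output is $\hat z$ up to repetitions of $\bot$.*

*Proof.* The values are the states and the transitions. A transition $e$ from $p$ to $q$ gives edges $p\to e$ and $e\to q$. If $e$ reads a letter, the first edge has that letter as its label and the second has label $\bot$. Otherwise both are unlabelled. A transition that writes a letter has that letter as its output, and all other values have output $\bot$. The initial and goal values are the initial and final states. The claims follow directly. ∎

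In particular, for $u=\hat z$ the variable can read exactly the subwords of $z$. A chain of such variables therefore executes a program.

Our alphabet $A$ consists of $\Sigma$, $\Gamma$, four *tokens* $\mathsf L,\mathsf M,\mathsf R,\mathsf P$, and two *code letters* $0_j,1_j$ for each *level* $j\in\{0,\dots,s+1\}$. Hence $|A|=3s+|\Gamma|+8$. We call the letters of $\Sigma$ *raw*.

Most stages are *rules*, written "pattern $\Rightarrow$ replacement". A rule rewrites any collection of disjoint factors that match its pattern, and copies the remaining letters. A stage that *drops* a letter does not copy it outside the chosen matches. In patterns, $x,x',x_i$ range over $\Sigma^*$.

Let $K\geq 2$ be a power of two, to be fixed below. The level-$j$ *codeword* of a vertex $q$ is
$$\langle q\rangle_j=(0_j^{\,\nu_q}1_j)^{\mu_q},\qquad \mu_q=(2K)^q,\qquad \nu_q=(2K)^{(n+1)(n-q)}.$$

**Lemma 4.3.** *If $\langle q\rangle_j\le\langle q_1\rangle_j\cdots\langle q_h\rangle_j$ and $h\le K$, then $q\in\{q_1,\dots,q_h\}$.*

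*Proof.* Suppose not, and consider where the $\mu_q$ groups $0_j^{\nu_q}1_j$ are embedded. At most $h-1$ groups cross a boundary between codewords. For $p>q$, the codeword of $p$ has $\mu_p\nu_p<\nu_q$ zeros, so it holds no group. For $p<q$, it has $\mu_p\le\mu_q/(2K)$ ones, so it holds at most that many groups. Thus $\mu_q\le K-1+\mu_q/2$, which contradicts $\mu_q\ge2K$. ∎

For a token $\tau$ we define two programs. Logarithms are to base two, and every rule in these programs drops $\tau$.

- $\mathrm{Read}_j(q,\tau)$ applies $0_j\Rightarrow\tau$, then $\log\nu_q$ copies of $\tau\tau\Rightarrow\tau$, then $\tau1_j\Rightarrow\tau$, then $\log\mu_q$ copies of $\tau\tau\Rightarrow\tau$.
- $\mathrm{Write}_j(\tau,q)$ applies $\log\mu_q$ copies of $\tau\Rightarrow\tau\tau$, then $\tau\Rightarrow\tau1_j$, then $\log\nu_q$ copies of $\tau\Rightarrow\tau\tau$, then $\tau\Rightarrow0_j$.

**Lemma 4.4.** *(a) $\mathrm{Write}_j(\tau,q)$ can turn $z$ into exactly the subwords of the word obtained by replacing every $\tau$ by $\langle q\rangle_j$.*

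*(b) Suppose that $\tau$ does not occur in $z$. Every result of $\mathrm{Read}_j(q,\tau)$ on $z$ is obtained by replacing disjoint factors by $\tau$ and deleting letters. Each replaced factor contains $\langle q\rangle_j$, and begins and ends with a level-$j$ letter. Conversely, any disjoint factors equal to $\langle q\rangle_j$ can be replaced by $\tau$ with no other change.*

*Proof.* Part (a) and the converse in (b) are immediate. For the rest, we show by induction that after each stage every $\tau$ replaces its own factor of $z$. This factor contains, successively, $0_j$, $0_j^2,\dots,0_j^{\nu_q}$, $0_j^{\nu_q}1_j$, $(0_j^{\nu_q}1_j)^2,\dots,\langle q\rangle_j$. Indeed, when a rule matches two letters, nothing between them survives. Their two factors and the part of $z$ between them then form the factor of the new token. ∎

Table 2 defines our program, Main. A *call* is an occurrence of Main or Loop, and has a level $j$ and a vertex set $C$. For Main, $j=s+1$ and $C$ consists of all vertices. For $\mathrm{Loop}(B,r)$, $j=|B|$ and $C=C(B,r)$. The procedures Test, Insert and Fill are expanded in place and use the $j$ and $C$ of the current call. Nested calls have smaller levels, so the expansion is a finite sequence of stages.

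| Procedure | Step | Instructions |
|---|---|---|
| $\mathrm{Test}(\sigma,p,\tau,q)$ | T1 | $\sigma\Rightarrow\sigma\tau$; $\mathrm{Write}_0(\tau,p)$ |
| | T2 | Repeat $n$ times, for each edge $p'\xrightarrow{a}q'$ with $p',q'\in C$: $\mathrm{Read}_0(p',\tau)$; $\tau xa\Rightarrow xa\tau$ dropping $\tau$; $\mathrm{Write}_0(\tau,q')$ |
| | T3 | $\mathrm{Read}_0(q,\tau)$; $\tau x\Rightarrow x\tau$ dropping $0_0,1_0$ |
| $\mathrm{Insert}(p,t,q)$ | I1 | $\mathrm{Read}_j(p,\mathsf L)$; $\mathrm{Read}_j(q,\mathsf R)$ |
| | I2 | $\mathrm{Test}(\mathsf L,p,\mathsf M,t)$; $\mathrm{Test}(\mathsf M,t,\mathsf P,q)$ |
| | I3 | $\mathsf Lx\mathsf Mx'\mathsf{PR}\Rightarrow\mathsf Lx\mathsf Mx'\mathsf R$ dropping $\mathsf M,\mathsf P$ |
| | I4 | $\mathrm{Write}_j(\mathsf L,p)$; $\mathrm{Write}_j(\mathsf M,t)$; $\mathrm{Write}_j(\mathsf R,q)$ |
| $\mathrm{Fill}$ | F1 | Repeat $2(2sn^2)^s$ times, for all $p,t,q\in C$: $\mathrm{Insert}(p,t,q)$ |
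| | F2 | For each $B'\subseteq\Sigma$ with $0<\lvert B'\rvert<j$ and each $q\in C$: $\mathrm{Read}_j(q,\mathsf M)$; $\mathsf M\Rightarrow\mathsf{RML}$; $\mathrm{Write}_j(\mathsf M,q)$; $\mathrm{Loop}(B',q)$ |
| | F3 | For each $q\in C$: $\mathrm{Read}_j(q,\mathsf M)$; $\mathsf M\Rightarrow\mathrm{out}(q)$ dropping $\mathsf M$ |
| | F4 | Drop $0_j,1_j$ |
| $\mathrm{Loop}(B,r)$ | L1 | $\mathsf Lx_1\cdots x_h\mathsf R\Rightarrow\mathsf{LP}x_1\mathsf{MP}x_2\cdots\mathsf{MP}x_h\mathsf R$, for any $h\ge1$ |
| | L2 | For each letter $a$ of $w_B$ in order: $\mathsf Pxa\Rightarrow xa\mathsf P$ dropping $\mathsf P$. Then, once: $\mathsf Px\Rightarrow x\mathsf P$ |
| | L3 | $\mathsf Lx_1\mathsf{PM}x_2\cdots\mathsf{PM}x_h\mathsf{PR}\Rightarrow\mathsf Lx_1\mathsf Mx_2\cdots\mathsf Mx_h\mathsf R$, for any $h\ge1$, dropping all tokens |
| | L4 | $\mathrm{Write}_j(\mathsf L,r)$; $\mathrm{Write}_j(\mathsf R,r)$ |
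| | L5 | For each $q\in C$: $\mathsf M\Rightarrow\mathsf P$; $\mathrm{Write}_j(\mathsf P,q)$ |
| | L6 | Drop $\mathsf M$; $\mathrm{Fill}$ |
| $\mathrm{Main}$ | M1 | The stage that reads $x$ and writes $\mathsf Lx$ |
| | M2 | $\mathrm{Test}(\mathsf L,\iota,\mathsf P,f)$ |
| | M3 | The stage that accepts only words $\mathsf Lx\mathsf P$ and writes $\mathsf Lx\mathsf R$ |
| | M4 | $\mathrm{Write}_j(\mathsf L,\iota)$; $\mathrm{Write}_j(\mathsf R,f)$; $\mathrm{Fill}$ |
| | M5 | Drop all letters outside $\Gamma$ |

Table 2: The program that replaces $v$. The parameters $\sigma$ and $\tau$ are tokens.

The dropping conventions give three bookkeeping facts, whatever losses occur:

- Level-0 letters exist only inside Test.
- A call of level $j$ begins and ends without code letters of level at most $j$.
- Insert and Fill begin and end without tokens. Loop begins with no tokens other than $\mathsf L,\mathsf R$, and ends with none.

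It follows that $\tau$ is absent whenever a $\mathrm{Read}(\cdot,\tau)$ starts, as Lemma 4.4 requires.

An *instruction* of a call is a Read, a Write, a nested call, or one of the remaining single stages. Let $E$ be the largest number of instructions in a call. This number does not depend on $K$, and we set $K=4^{E+1}$.

**Lemma 4.5.** *Every stage of Main has at most $5s+|\Gamma|+14$ states and transitions in total. For fixed $s$, Main can be constructed in polynomial time.*

*Proof.* A rule has a base state, both initial and final, with one copying loop for each letter that is not dropped. A match is a walk from the base state back to itself.

Rule I3 has four states: the base state, one for each of $x$ and $x'$, and one after $\mathsf P$. It has $|A|-2$ copying loops and $2s+4$ other transitions. The total is $|A|+2s+6=5s+|\Gamma|+14$.

Rules L1 and L3 need three states, because all the $x_i$ share a state. They have $s+4$ transitions besides the copying loops. No other stage needs more than this, and $|A|+s+7\le|A|+2s+6$.

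The tree of calls has depth at most $s$ and branching at most $2^sn$. For fixed $s$, the number $E$ is polynomial in $n$, and each Read or Write has $O(n^2E)$ stages. ∎

We now fix a word $X\in\Sigma^*$ and an arbitrary execution of Main on $X$. To keep track of lost letters, we describe each intermediate word as a subword of a better organized one.

**Definition 4.6.** An *item* is a letter of $\Sigma\cup\Gamma$, a token, or a complete codeword. A *layout* is a sequence of items whose raw letters spell exactly $X$. It *covers* a word $z$ if $z$ is a subword of the concatenation of its items.

Each non-raw item lies in one of the $|X|+1$ *gaps* of $X$. We begin with the layout $\mathsf LX$ after M1. Until the end of M4, we update the layout as follows so that it covers the current word.

*Write.* We replace every $\tau$ by the codeword being written.

*A single stage.* We embed the word read by the stage into the layout. Matches contain no code letters, so they span disjoint factors of the layout. We delete the unmatched non-raw items inside these factors, none of whose letters were read, and the dropped items outside them. Each factor now matches the pattern up to additional raw letters. We change its tokens as the stage prescribes and leave all raw letters in place. For M3, all non-raw items outside the match are deleted.

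*$\mathrm{Read}_l(q,\tau)$, where $l\in\{0,j\}$.* The factors in Lemma 4.4(b) span disjoint intervals of letters in the layout, which begin and end inside level-$l$ codewords. If an interval lies within one codeword, then by Lemma 4.3 that codeword is $\langle q\rangle_l$, and the interval is all of it. Hence the ends of the intervals cut each codeword into at most three pieces. We replace each piece by a complete copy of its codeword.

Each interval has now become a factor of the layout that begins and ends with a level-$l$ codeword. We call this factor *genuine* if one of its items is $\langle q\rangle_l$, and *forged* otherwise. We delete all its non-raw items and insert one $\tau$. In a genuine factor, $\tau$ takes the place of an item $\langle q\rangle_l$. In a forged factor, we place $\tau$ so that the raw letters of the factor contain $w_B$ on each side of it. Lemma 4.8 shows that this is possible.

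The bookkeeping facts hold for layouts as well as for words.

**Lemma 4.7.** *After L3, every token of the layout belongs to one of a family of disjoint factors $\mathsf Lx_1\mathsf M\cdots\mathsf Mx_h\mathsf R$, in which each $x_i$ is raw and contains $w_B$.*

*Proof.* During L2, consider the raw letters between a token $\mathsf P$ and the nearest $\mathsf L$ or $\mathsf M$ on its left, or the left end if there is none. They contain the prefix of $w_B$ processed so far. Indeed, a surviving $\mathsf P$ crosses the required letter at each of these stages and crosses no surviving token, while deleting tokens only lengthens the word in question. The claim now follows from the pattern of L3. ∎

**Lemma 4.8.** *A forged factor can arise only when the current call is some $\mathrm{Loop}(B,r)$, and its raw letters then contain $w_Bw_B$.*

*Proof.* We use induction along the execution, so all earlier forged tokens are placed as described. Fix a call of level $j$. A *window* is a range of consecutive gaps. In $\mathrm{Loop}(B,r)$, a window is *short* if the raw letters between its first and last gap do not contain $w_Bw_B$. In Main, every window is short. The *load* of a window is its number of tokens and codewords of levels $0$ and $j$.

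After M1 or L3, which precede all Reads of the call, every short window has load at most 4. This is clear for M1. After L3, each token borders one of the words $x_i$ of Lemma 4.7. A short window includes both bordering tokens of at most one such word, and any other token in the window is its first or last token.

Suppose that all short windows have load at most $d\ge1$ before an instruction. Afterwards the following bounds hold.

- After a Read, the load is at most $3d+1$. Each codeword yields at most three items in its own gap, and any two new forged tokens are separated by raw letters containing $w_Bw_B$.
- After a rule that moves tokens to the right, it is at most $d+1$, since only one match can include the raw letter just before the window.
- After $\sigma\Rightarrow\sigma\tau$ or $\mathsf M\Rightarrow\mathsf{RML}$, it is at most $3d$.
- After any other instruction, it is at most $d$. In particular, a nested call can only delete level-$j$ codewords, and leaves no tokens or level-0 codewords.

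The bound grows by a factor of at most 4 per instruction, so it never exceeds $K$. By Lemma 4.3, a forged factor has more than $K$ codewords of the level being read. These come from distinct codewords present before the Read. Hence the window that the factor spans is not short. ∎

**Lemma 4.9.** *Let $p,q\in C$. After $\mathrm{Test}(\sigma,p,\tau,q)$, the raw letters between any $\tau$ and the nearest $\sigma$ on its left, or the left end if there is none, lead from $p$ to $q$. This remains true as long as no $\sigma$ or $\tau$ is added or moved.*

*Proof.* Call the raw word so defined the *history* of an item. Deleting other items can only extend a history. We show that the history of each $\langle q'\rangle_0$ leads from $p$ to $q'$, and likewise for each $\tau$ just read from, or about to be written as, $\langle q'\rangle_0$.

In T1 the empty path suffices. Copies of a codeword, and tokens from genuine factors, inherit the property. A token from a forged factor has a history containing $w_B$, because no $\sigma$ remains in that factor, so (2) applies. The rule in T2 extends the history by a word ending in $a$, which allows the edge $p'\xrightarrow{a}q'$ to be appended. The rule in T3 only extends histories. ∎

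We can now state the invariant. Certain items are *pinned* to vertices. A codeword $\langle q\rangle_j$ with $j\ge1$ is always pinned to $q$. A letter $g\in\Gamma$ is always pinned to a vertex with output $g$. Tokens are pinned where the proof says so, and other items are never pinned.

**Definition 4.10.** Add a pin $\iota$ at the left end of a layout and a pin $f$ at its right end. The layout is *valid* if the raw letters between any two consecutive pins $p,q$ lead from $p$ to $q$.

Validity is preserved by deleting a pinned item, and by replacing it with one or more items that have the same pin.

**Lemma 4.11.** *If Main can turn $X$ into $z$, then some path $\pi$ from $\iota$ to $f$ has label $\le X$ and satisfies $z\sqsubseteq\mathrm{out}(\pi)$.*

*Proof.* After M3, the only non-raw items are one $\mathsf L$ and one $\mathsf R$. Pin them to $\iota$ and $f$. The layout is valid by Lemma 4.9. We check that all later instructions preserve validity. Note that a call of level $j$ writes level-$j$ codewords only for vertices of its set $C$.

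*Reads of level $j\ge1$.* Pin the tokens produced by $\mathrm{Read}_j(q,\tau)$ to $q$, and treat the factors one at a time. A genuine factor involves only deletions and a replacement with the same pin. A forged factor begins and ends with codewords pinned to vertices $p_1,p_2\in C$. Delete the non-raw items between these two codewords and insert $\tau$. By Lemma 4.8 and (2), the raw letters lead from $p_1$ to $q$ before $\tau$, and from $q$ to $p_2$ after it. The layout is thus valid, and it remains so when the two codewords are deleted.

*Insert.* After I1, each $\mathsf L$ is pinned to $p$ and each $\mathsf R$ to $q$. The tests add only unpinned items, and can only delete pinned ones. The second test adds or moves no $\mathsf L$ or $\mathsf M$. A match of I3 appears in the layout as $\mathsf Lx\mathsf Mx'\mathsf Px''\mathsf R$, with $x,x',x''$ raw. By Lemma 4.9, $x$ leads from $p$ to $t$, and $x'x''$ leads from $t$ to $q$. We may therefore pin this $\mathsf M$ to $t$. Unmatched tokens $\mathsf M$ are dropped, and I4 preserves pins.

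*Fill.* Step F1 has just been treated. After their Reads, F2 and F3 only copy, replace or delete pinned items, apart from the nested calls. In particular, all tokens are pinned to $q$ when $\mathrm{Loop}(B',q)$ begins. Step F4 only deletes items.

*Loop.* Steps L1–L3 add only unpinned tokens, and the surviving tokens $\mathsf L,\mathsf R$ stay pinned to $r$. By Lemma 4.7 and (2), every way of pinning the tokens $\mathsf M$ to vertices of $C$ is then valid. Pin each to the vertex whose codeword it receives in L5, or to $r$ if it receives none. Steps L4 and L5 then preserve pins, and L6 deletes items and runs Fill.

The layout is thus valid after M4. Concatenating paths between consecutive pins gives a path $\pi$ from $\iota$ to $f$ with label $\le X$. It visits the pins in order, though consecutive pins may share a visit. Since $z$ is a subword of the sequence of $\Gamma$-items, $z\sqsubseteq\mathrm{out}(\pi)$. ∎

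For the converse, call a closed path a *$B$-loop* if $B\neq\emptyset$ and its label lies in $B^*$ and contains $w_B$. A $B$-loop at $r$ stays inside $C(B,r)$.

**Lemma 4.12.** *Let $\pi$ be a path with labels in $B\subseteq\Sigma$, and let $j=|B|$.*

*(a) The path can be cut into fewer than $(2sn^2)^j$ pieces, each an edge or a $B'$-loop with $B'\subseteq B$.*

*(b) If $j\ge1$ and the label does not contain $w_Bw_B$, the path can be cut into fewer than $2sn(2sn^2)^{j-1}$ pieces, each an edge or a $B'$-loop with $B'\subsetneq B$.*

*Proof.* We use induction on $j$. For $j=0$ the path is empty.

For (b), match $w_Bw_B$ greedily along the path. This matches $h<2sn$ edges. Each of the $h+1$ remaining subpaths avoids the letter being sought there, so (a) applies to it with $j-1$ letters. The total is at most $(h+1)\big((2sn^2)^{j-1}-1\big)+h$, which is below the stated bound.

For (a), cut at the last visit to the first vertex, take one edge, and repeat. This gives at most $n$ closed subpaths, separated by at most $n-1$ edges. Each closed subpath is a $B$-loop or satisfies the hypothesis of (b). The total is at most $n\big(2sn(2sn^2)^{j-1}-1\big)+n-1<(2sn^2)^j$. ∎

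**Lemma 4.13.** *If $X$ is the label of a path $\pi$ from $\iota$ to $f$, then Main can turn $X$ into $\mathrm{out}(\pi)$.*

*Proof.* Let $q_i$ be the vertex of $\pi$ at gap $i$. We describe an execution that loses no raw letter before M5.

First consider $\mathrm{Insert}(p,t,q)$. Suppose that the word has disjoint factors $\langle p\rangle_j\,xx'\,\langle q\rangle_j$, where $x$ and $x'$ label paths inside $C$ from $p$ to $t$ and from $t$ to $q$. Then Insert can place $\langle t\rangle_j$ between $x$ and $x'$ in all of them and change nothing else. Indeed, deleting cycles from either path leaves fewer than $n$ edges. The corresponding test follows one of these edges in each repetition of T2, and moves its token to the end of $x$ or $x'$ in T3.

Next we prove the following claim by induction on $|B|$. Suppose that, when $\mathrm{Loop}(B,r)$ begins, the tokens are exactly those of disjoint factors $\mathsf Lx\mathsf R$ enclosing $B$-loops of $\pi$ at $r$. Then the call can remove these tokens, put $\mathrm{out}(q_i)$ in every interior gap $i$ of these loops, and change nothing else.

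Cut each loop into as many *parts* as possible whose labels contain $w_B$. No part contains $w_Bw_B$. Steps L1–L5 can put $\langle q_i\rangle_j$ at each end $i$ of a part, with adjacent parts of a loop sharing a codeword. By Lemma 4.12(b), each part consists of fewer than $(2sn^2)^s$ pieces, which are edges or $B'$-loops with $|B'|<j$.

Number the parts from left to right. In each odd repetition of F1, insert one missing codeword at a boundary between pieces in every unfinished odd part. In each even repetition, do the same for the even parts. The factors used in one repetition are disjoint, so this is possible by our observation on Insert. After F1, every boundary between pieces has its codeword.

In the iteration of F2 for $(B',q)$, read the codewords at the ends of the pieces that are $B'$-loops at $q$. Rewrite each resulting token as $\mathsf{RML}$, restore the codewords, and keep only the tokens $\mathsf L,\mathsf R$ that face into these pieces. Each of these pieces now has the form $\mathsf Lx\mathsf R$, so the nested call fills its interior gaps by induction. Finally, F3 converts the level-$j$ codewords into outputs, except those at the two ends of each loop, which F4 drops. This proves the claim.

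In Main, the test in M2 can bring $\mathsf P$ to the end of $X$, so Fill starts from $\langle\iota\rangle_jX\langle f\rangle_j$. Treat $\pi$ as a single part, use Lemma 4.12(a), and proceed as above, now converting the two end codewords as well. Every gap $i$ receives $\mathrm{out}(q_i)$, and M5 leaves $\mathrm{out}(\pi)$. ∎

**Theorem 4.14.** *Every variable $v$ with input alphabet $\Sigma$ and output alphabet $\Gamma$ is equivalent to a segment of width at most $5|\Sigma|+|\Gamma|+14$. For fixed $|\Sigma|$, the segment can be constructed in polynomial time.*

*Proof.* The first variable has domain $\Sigma\cup\{\bot\}$, with initial and goal value $\bot$. For each $a\in\Sigma$ it has an edge $\bot\to a$ labelled $a$ and an unlabelled edge $a\to\bot$. With input $\sqsubseteq u$, its successful value sequences are exactly the words $\hat X$ with $X\sqsubseteq u$.

Next come the variables that Lemma 4.2 assigns to the stages of Main. The last variable has domain $\Gamma$, initial value $\mathrm{out}(\iota)$, no goal, and the identity as its output map. For every $g\in\Gamma$, it has an edge labelled $g$ from each value to $g$.

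This segment has $(u,y)$ in its behaviour if and only if Main can turn some $X\sqsubseteq u$ into some $z$ with $y\sqsubseteq\mathrm{out}(\iota)\,z$. For every path $\pi$ from $\iota$, the word $\mathrm{out}(\pi)$ begins with $\mathrm{out}(\iota)$. By Lemmas 4.11 and 4.13, the condition is therefore equivalent to the right-hand side of (1). Lemmas 3.3 and 4.5 complete the proof. ∎

**Corollary 4.15.** *Every segment with alphabets $\Sigma$ and $\Gamma$ is equivalent to one of width at most $5|\Sigma|+|\Gamma|+14$. Hence finitely many DTGs generate all behaviours with a given interface.*

*Proof.* Regard the states of the segment as the values of one variable, with the moves of $v_2,\dots,v_m$ as unlabelled edges. Its goal is a set of values, which the definition of $G$ accommodates without change. ∎

### 4.3 Example

A small program shows why the Krohn–Rhodes obstruction disappears. Take the rule $a\Rightarrow\mathsf M$, followed by $p-1$ copies of $a\mathsf M\Rightarrow\mathsf M$ dropping $\mathsf M$, followed by a stage that drops $a$. Every surviving token has consumed $p$ letters of its own, so the program turns $a^N$ into exactly the words $\mathsf M^h$ with $h\le\lfloor N/p\rfloor$. For $p=3$ and $N=7$, one execution is
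$$aaaaaaa\;\to\;aa\mathsf Maa\mathsf Ma\;\to\;a\mathsf Ma\mathsf Ma\;\to\;\mathsf{MM}a\;\to\;\mathsf{MM}.$$
The size of the stages does not depend on $p$. The general construction is needed because a variable can also carry information across arbitrarily long stretches of input while it produces output.

## 5. Width $2s$ Is Necessary

Let $s\ge3$ and $\Sigma=\Gamma=\{1,\dots,s\}$. Let $\rho$ be the cyclic shift $1\mapsto2\mapsto\cdots\mapsto s\mapsto1$, and put $B_j=\{1,\dots,j\}$.

Define a variable $v^*$ with domain $\Sigma\times\{0,1\}$, initial value $(1,0)$ and no goal. It has an edge labelled $a'$ from $(a,b)$ to $(a',b')$ whenever $b\le b'$. Its output map is $\mathrm{out}(a,b)=\rho^b(a)$. Thus $v^*$ copies its input until, at a moment of its choice, it switches permanently to shifting it.

### 5.1 Intuition

To copy a word whose letters occur at very different frequencies, every variable of a segment needs a strongly connected set of $s$ values. The same holds for shifting such a word. If all domains have fewer than $2s$ values, these two sets must coincide in every variable. The segment can then return from shifting to copying, which $v^*$ cannot do.

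### 5.2 Formal Proof

Let $S=(v_1,\dots,v_m)$ be equivalent to $v^*$. Its behaviour includes $(u,u)$ and $(u,\rho(u))$ for all $u\in\Sigma^+$. Moreover,
$$(u,y)\in\mathrm{Beh}(S),\ y\text{ reduced}\quad\Longrightarrow\quad y=y'y''\text{ with }y'\le1u\text{ and }y''\le\rho(u).\tag{3}$$

A state is *useful* if it lies on a successful computation.

**Definition 5.1.** For a state $\alpha$ and $1\le j\le s$, put $C_0^j(\alpha)=B_j$. For $i\ge1$, let $C_i^j(\alpha)$ be the strongly connected component of $\alpha(v_i)$ in the DTG of $v_i$, restricted to labels in $C_{i-1}^j(\alpha)$. Put $O_j(\alpha)=\mathrm{out}(C_m^j(\alpha))$.

By induction on $i$, we have $C_i^j(\alpha)\subseteq C_i^{j+1}(\alpha)$.

**Lemma 5.2.** *A computation from $\alpha$ to $\alpha$ with input in $B_j^*$ stays in $\prod_{i=1}^mC_i^j(\alpha)$. Any state of this product can be reached from any other with input in $B_j^*$.*

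*Proof.* Both claims follow by induction on $i$. For the first, $v_i$ follows a closed path with labels in $C_{i-1}^j(\alpha)$. For the second, the earlier variables can supply any sequence of such labels. So we can move $v_i$ to its target, and then move the earlier variables to theirs. ∎

**Lemma 5.3.** *If $\alpha$ is useful, then $|O_j(\alpha)|\le j$.*

*Proof.* By Lemma 5.2, we can insert cycles with input in $B_j^*$ into a fixed successful computation through $\alpha$. Hence there is a constant $c$ such that every $y\in O_j(\alpha)^+$ satisfies $(u,y)\in\mathrm{Beh}(S)$ for some $u$ with at most $c$ letters outside $B_j$.

Suppose that $|O_j(\alpha)|>j$, and let $y$ repeat a list of $O_j(\alpha)$ exactly $2c+2$ times. This word is reduced. Each repetition has a letter outside $B_j$ and a letter outside $\rho(B_j)$. So each of $y'$ and $y''$ in (3) includes at most $c$ whole repetitions, a contradiction. ∎

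**Lemma 5.4.** *For each $b\in\{0,1\}$ there is a useful state $\alpha_b$ such that $O_j(\alpha_b)=\rho^b(B_j)$ for $2\le j\le s$. It satisfies $|C_i^s(\alpha_b)|\ge s$ for every $i$.*

*Proof.* Let $T$ be the number of states of $S$. Define reduced words $u_1=1$ and $u_j=(u_{j-1}\,j)^{N_j}$. The number $c_j$ of letters of $u_s$ outside $B_j$ depends only on $N_{j+1},\dots,N_s$. We can therefore choose $N_s,\dots,N_2$, in this order, so that $N_j\ge T(2c_j+1)$.

Take a successful computation witnessing $(u_s,\rho^b(u_s))$. Assign nondecreasing positions of $u_s$ to its moments, so that each move of $v_1$ is labelled by the letter assigned to the moment after it. We find nested cycles in this computation for $j=s,\dots,2$.

Suppose that a portion of the computation has output containing $\rho^b(u_j)$. Divide $u_s$ into at most $2c_j+1$ intervals, each a word over $B_j$ or a single letter outside $B_j$. Mark the start of the portion and the $N_j$ moments at which successive copies of $\rho^b(u_{j-1}j)$ are completed. Two marks have the same state and the same interval. Between them lies a cycle whose output contains $\rho^b(u_{j-1}j)$.

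If the interval were a single letter, this cycle could be repeated while keeping the input $\sqsubseteq u_s$. That would give arbitrarily long reduced words $y$ with $(u_s,y)\in\mathrm{Beh}(S)$, contrary to (3). So the cycle has input in $B_j^*$. If $j>2$, we continue inside it with $j-1$.

Let $\alpha_b$ be a state on the innermost cycle. It lies on all the cycles, so Lemma 5.2 gives $O_j(\alpha_b)\supseteq\rho^b(B_j)$ for $j\ge2$. By Lemma 5.3, equality holds and $|O_1(\alpha_b)|=1$.

If $C_i^j(\alpha_b)=C_i^{j+1}(\alpha_b)$ for some $i$, the same equality holds for all later variables, and then $O_j(\alpha_b)=O_{j+1}(\alpha_b)$. This is false. Hence the $s$ nonempty sets $C_i^1(\alpha_b),\dots,C_i^s(\alpha_b)$ increase strictly. ∎

**Theorem 5.5.** *For $s\ge3$, every segment equivalent to the $2s$-valued variable $v^*$ has width at least $2s$.*

*Proof.* Suppose that $S$ has smaller width. By Lemma 5.4, the sets $C_i^s(\alpha_0)$ and $C_i^s(\alpha_1)$ intersect for every $i$. By induction on $i$ they are components of the same graph, and hence equal. By Lemma 5.2, $\alpha_0$ is reachable from $\alpha_1$.

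Fix a successful computation that visits $\alpha_1$ and then $\alpha_0$, and let $c$ be the length of its input. We have $O_2(\alpha_1)=\{2,3\}$ and $O_2(\alpha_0)=\{1,2\}$. Inserting cycles with input in $B_2^*$ at these two states gives
$$\big(u,\ (2\,3)^{c+1}(1\,2)^{c+1}\big)\in\mathrm{Beh}(S)$$
for some $u$ with at most $c$ letters outside $B_2$. In (3), the word $y'$ has at most $c$ letters 3, so $y''$ includes all $c+1$ letters 1. But $\rho(u)$ has at most $c$ letters 1, because $s\notin B_2$. This is a contradiction. ∎

## 6. Checking a Split Is Undecidable

Theorem 4.14 constructs a correct split. We now show that no algorithm can check an arbitrary one.

Let $I=\{\mathrm{inc}_c,\mathrm{dec}_c,\mathrm{zero}_c:c=1,2\}$. For $x\in I^*$, let $\delta_c(x)$ be the number of letters $\mathrm{inc}_c$ minus the number of letters $\mathrm{dec}_c$. Let $e(x)$ be the maximum, over both counters $c$, of the following numbers:

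- $-\delta_c(x')$, for each prefix $x'$ of $x$, including the empty one;
- $\delta_c(x')$, for each prefix $x'$ ending in $\mathrm{zero}_c$.

Then $e(x)\ge0$, with equality exactly when $x$ is a legal instruction sequence for two counters that start at zero. A two-counter machine $M$ is a finite graph with labels in $I$, a start vertex and a halt vertex. It is undecidable whether some path from start to halt has a label $x$ with $e(x)=0$ (Minsky, 1967).

**Lemma 6.1.** *The function $g(x)=2|x|+e(x)$ is monotone under $\le$. There is a fixed stage $F_0$ that writes only ones, and whose longest output on a path reading exactly $x$ has length $g(x)$.*

*Proof.* Delete one letter of $x$. Each nonempty prefix of the new word comes from a prefix of $x$ with the same last letter, and their values of $\delta_c$ differ by at most one. So $e$ increases by at most one, while $2|x|$ decreases by two.

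The stage $F_0$ first chooses a counter $c$ and a sign $\eta\in\{-1,1\}$. It then writes $2+\eta\,\delta_c(a)$ ones for each letter $a$ that it reads. To accept, it must switch to a final mode, in which it writes two ones per letter. It may switch at any time if $\eta=-1$, and only just after reading $\mathrm{zero}_c$ if $\eta=1$. ∎

**Theorem 6.2.** *There is a fixed variable $v_0$ with $|\Sigma|=7$ and $|\Gamma|=2$ such that it is undecidable whether a given segment of width at most 51 is equivalent to $v_0$.*

*Proof.* Given $M$, let the stage $F_M$ choose between two options. It either acts as $F_0$, or reads the label $x$ of a path of $M$ from start to halt and writes $2|x|+1$ ones. Lemma 4.2 turns $F_0$ and $F_M$ into variables $v_0$ and $v_M$ with alphabets $I\cup\{\bot\}$ and $\{1,\bot\}$.

If every such label has $e(x)\ge1$, then $F_0$ can write at least as many ones as the second option on the same word. In this case $\mathrm{Beh}(v_M)=\mathrm{Beh}(v_0)$.

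Otherwise, take such a label with $e(x)=0$. On $\hat x$, the variable $v_M$ can output $\bot(1\bot)^{2|x|+1}$. The variable $v_0$ can read only subwords of $x$, so by Lemma 6.1 it writes at most $2|x|$ ones. In this case the behaviours differ.

By Lemma 3.3, $v_M$ is equivalent to $v_0$ exactly when $M$ has no legal halting path. Finally, Theorem 4.14 computes a segment equivalent to $v_M$ of width at most $5\cdot7+2+14=51$. ∎

## 7. Discussion

Let $k(s)$ be the least width that suffices to replace every variable with $s$ input and $s$ output classes. We have shown that $k(s)$ is finite, and that $2s\le k(s)\le6s+14$ for $s\ge3$. As far as solvability is concerned, the internal memory of a chain variable can always be traded for chain length, while the size of its interface cannot. The exact value of $k(s)$ remains open, including $k(3)$, which lies between 6 and 32.

The construction has two costs that may be avoidable. Its codewords are exponentially long, so a short plan can become an exponentially long one. Also, the degree of the polynomial bounding the length of the new chain grows with $s$. It would be interesting to know whether width $O(s)$ is compatible with a polynomial overhead in plan length, or with a chain length that is polynomial in $s$ as well.

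## References

Abdulla, P. A., & Jonsson, B. (1996). Verifying programs with unreliable channels. *Information and Computation, 127*(2), 91–101.

Almagor, S., Boker, U., & Kupferman, O. (2011). What's decidable about weighted automata? In *Proceedings of the 9th International Symposium on Automated Technology for Verification and Analysis*.

Bäckström, C., & Jonsson, P. (2013). A refined view of causal graphs and component sizes: SP-closed graph classes and beyond. *Journal of Artificial Intelligence Research, 47*, 575–611.

Brafman, R., & Domshlak, C. (2003). Structure and complexity in planning with unary operators. *Journal of Artificial Intelligence Research, 18*, 315–349.

Bukh, B., Guruswami, V., & Håstad, J. (2017). An improved bound on the fraction of correctable deletions. *IEEE Transactions on Information Theory, 63*(1), 93–103.

Chambart, P., & Schnoebelen, P. (2008). The ordinal recursive complexity of lossy channel systems. In *Proceedings of the 23rd IEEE Symposium on Logic in Computer Science*.

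Domshlak, C., & Dinitz, Y. (2001). Multi-agent off-line coordination: Structure and complexity. In *Proceedings of the 6th European Conference on Planning*, pp. 277–288.

Fabre, E., Jezequel, L., Haslum, P., & Thiébaux, S. (2010). Cost-optimal factored planning: Promises and pitfalls. In *Proceedings of the 20th International Conference on Automated Planning and Scheduling*.

Giménez, O., & Jonsson, A. (2008). The complexity of planning problems with simple causal graphs. *Journal of Artificial Intelligence Research, 31*, 319–351.

Giménez, O., & Jonsson, A. (2009). Planning over chain causal graphs for variables with domains of size 5 is NP-hard. *Journal of Artificial Intelligence Research, 34*, 675–706. arXiv:1401.3467.

Harju, T., Kleijn, H. C. M., & Latteux, M. (1992). Compositional representation of rational functions. *RAIRO Theoretical Informatics and Applications, 26*(3), 243–255.

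Hébrard, J.-J. (1991). An algorithm for distinguishing efficiently bit-strings by their subsequences. *Theoretical Computer Science, 82*(1), 35–49.

Hendrickson, D. (2021). *Gadgets and gizmos: A formal model of simulation in the gadget framework for motion planning*. Master's thesis, Massachusetts Institute of Technology.

Krob, D. (1994). The equality problem for rational series with multiplicities in the tropical semiring is undecidable. *International Journal of Algebra and Computation, 4*(3), 405–425.

Krohn, K., & Rhodes, J. (1965). Algebraic theory of machines. I. Prime decomposition theorem for finite semigroups and machines. *Transactions of the American Mathematical Society, 116*, 450–464.

Minsky, M. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.
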